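# Spectral Graph-SND: A Sharp Threshold for Sparsifying Behavioral Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-SND measures the diversity of a team by averaging Wasserstein distances between Gaussian policies over the edges of a graph. Its existing spectral guarantee depends on the nuclear norm of the distance matrix, a quantity that the policies control. We ask how closely two graphs must agree spectrally for their Graph-SND values to agree within relative error $\varepsilon$ for *every* team. In action dimension $k$, the necessary and sufficient spectral accuracy is
$$\lambda=\binom{k+1/\varepsilon}{k}^{-\Theta(1)}.$$
The constants are absolute, and there is no dependence on team size or covariance conditioning. Sufficiency holds even for cut sparsifiers. Consequently, every interaction graph on $n$ agents has a deterministically computable sparsifier with $n\binom{k+1/\varepsilon}{k}^{O(1)}$ edges that is accurate for all Gaussian teams at once. For expanders approximating full SND, the worst-case error is $\lambda^{\Theta(1/k)}$ in each fixed dimension $k\ge7$. As $k$ grows, it vanishes if and only if $\lambda=k^{-\omega(1)}$. The upper bound rests on an exact formula for the Gaussian Wasserstein distance in terms of the relative phases of Cayley transforms.

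## 1 Introduction

System Neural Diversity (SND) is the mean Wasserstein distance between the policies of a team [1]. Graph-SND [2] lowers its cost by averaging over the edges of a graph. For a $d$-regular expander, Ray [2] proves two deterministic guarantees. One is a worst-case distortion of $O(\log n)$. The other is a relative error of $O(\rho_*/\sqrt d)$, where $\rho_*$ is a normalized nuclear norm of the distance matrix. Only the second can approach zero, and it requires a hypothesis on the team. Such a hypothesis is hard to maintain in diversity control [3], where policies are trained against the measured value.

We ask what the spectrum of the graph guarantees on its own. If two graphs have Laplacians that agree within $1\pm\lambda$, how far apart can their Graph-SND values be? This covers both replacing the complete graph by an expander and thinning a dense communication graph. For diagonal covariances the error is at most $\lambda$. For full covariances the answer is very different, and we determine it.

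**Contributions.** (i) We express the squared distance between Gaussians as an integral over eigenphases (Proposition 3). We then approximate it, to relative error $O(1/M)$, by a difference of squared Euclidean distances of relative size $\binom{k+M}{k}^{O(1)}$ (Proposition 5). (ii) We prove that accuracy $\binom{k+1/\varepsilon}{k}^{-\Theta(1)}$ is sufficient and necessary, uniformly in $k$ and $\varepsilon$ (Theorems 6 and 7). (iii) We obtain deterministic sparsifiers with a linear number of edges (Corollary 9). (iv) We show that the dependence on dimension persists when the target is full SND (Theorem 10).

## 2 Related Work

**Average distance from few pairs.** Barhum, Goldreich and Shraibman [4] showed that expanders approximate average Euclidean distance within $1+\varepsilon$. In general metric spaces, any deterministic approximation factor below $4$ needs $\Omega(n^2)$ queries [5]. Nonlinear spectral gaps give constant factors for further classes of metrics [5, 6]. For Gaussians, combining [4] with the Araki–Yamagami inequality [7] gives a factor tending to $\sqrt2$ in each direction. That is the best hypothesis-free spectral guarantee we know of, and it does not tend to $1$ as $\lambda\to0$.

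**Graph sparsification.** Cut and spectral sparsifiers [8, 9] preserve weighted sums of Euclidean distances, and they can be built deterministically with a linear number of edges [10]. Wasserstein distances between Gaussians with noncommuting covariances fall outside this theory.

**Techniques we build on.** Proposition 3 uses the scalar integral behind Coulson's formula for graph energy [11]. The lower bounds combine three known ideas. The first is the Fourier analysis of interleaved group products, studied by Gowers and Viola [12]. The second is the use of cycles whose global structure changes a spectrum, as in streaming lower bounds for Schatten norms [13]. The third is moment matching against the kink of $|x|$, which goes back to Bernstein; see [14].

## 3 Background

### 3.1 Graph-SND

Each of $n$ agents maps an observation to a Gaussian on $\mathbb R^k$. The behavioral distance $d(i,j)$ is the average, over a common set of observations, of the Wasserstein distance between the outputs of agents $i$ and $j$.

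We normalize the nonnegative edge weights of every graph to sum to one. For a symmetric kernel $K$, write $\langle K\rangle_G=\sum_{i<j}w_{ij}K(i,j)$. Then
$$\mathrm{SND}_G=\langle d\rangle_G,\qquad \mathrm{SND}=\mathrm{SND}_{K_n}.$$

### 3.2 Distances between Gaussians

For $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma')$, the 2-Wasserstein distance $W$ satisfies
$$W^2=\|\mu-\mu'\|^2+B^2,\qquad B^2=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\|\Sigma^{1/2}\Sigma'^{1/2}\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. We allow singular covariances. By continuity, excluding them changes none of our results.

Define the Euclidean distance $H$ by $H^2=\|\mu-\mu'\|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$. The Procrustes formula $B=\min_{O\in O(k)}\|\Sigma^{1/2}-O\Sigma'^{1/2}\|_F$ [15] and the inequality $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$ [7] give
$$B\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F\le\sqrt2B,\qquad W\le H\le\sqrt2\,W.\tag{1}$$
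If the covariances commute, then $W=H$.

## 4 Spectrally Close Graphs

### 4.1 Definition

For $f\in\mathbb R^n$, let $\mathcal E_G(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2$.

**Definition 1 (Closeness and worst-case error).** Let $0<\lambda<1$. A graph $G'$ is *$\lambda$-close* to $G$ if
$$|\mathcal E_{G'}(f)-\mathcal E_G(f)|\le\lambda\,\mathcal E_G(f)\quad\text{for all }f\in\mathbb R^n.$$
It is *$\lambda$-cut-close* if this holds for all $f\in\{0,1\}^n$. Define
$$\operatorname{err}_k(\lambda)=\sup\frac{|\mathrm{SND}_{G'}-\mathrm{SND}_G|}{\mathrm{SND}_G}.$$
The supremum is over all $n$, all $G$, all $G'$ that are $\lambda$-close to $G$, and all Gaussian teams in dimension $k$ with $\mathrm{SND}_G>0$. Write $\operatorname{err}^K_k(\lambda)$ for the same supremum restricted to $G=K_n$.

### 4.2 Canonical examples

- **Expanders.** A $d$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $\lambda_2$ is $(\lambda_2/d+1/n)$-close to $K_n$.
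- **Sparsifiers.** Every weighted graph has a $\lambda$-close reweighted subgraph with $O(n/\lambda^2)$ edges, computable in deterministic polynomial time [10].

## 5 Theoretical Analysis

We first describe the structure of the distance and then state the threshold. Appendix A contains all proofs. The letters $c,C$ denote positive absolute constants, and
$$N_k(x)=\binom{k+x}{k}=\prod_{i=1}^k\Bigl(1+\frac xi\Bigr)\qquad(x\ge0).$$

### 5.1 Structure of the distance

The following baseline is standard.

**Proposition 2 (Euclidean baseline).** If $G'$ is $\lambda$-cut-close to $G$, then $|\langle D\rangle_{G'}-\langle D\rangle_G|\le\lambda\langle D\rangle_G$ for every Euclidean pseudometric $D$. Hence every Gaussian team satisfies
$$\frac{1-\lambda}{\sqrt2}\,\mathrm{SND}_G\le\mathrm{SND}_{G'}\le\sqrt2(1+\lambda)\,\mathrm{SND}_G.$$

To remove the factor $\sqrt2$, we represent covariances by unitary matrices. For $s>0$, put
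$$U_s=(sI+i\Sigma)(sI-i\Sigma)^{-1},\qquad U'_s=(sI+i\Sigma')(sI-i\Sigma')^{-1}.$$
Let $e^{i\phi_j(s)}$, $1\le j\le k$, be the eigenvalues of $U_s^*U'_s$, and set $u_j(s)=\cos^2(\phi_j(s)/2)$.

**Proposition 3 (Phase formula).** For all positive semidefinite $\Sigma,\Sigma'$,
$$B^2=\frac1\pi\int_0^\infty\sum_{j=1}^k\log\frac1{u_j(s)}\,ds.$$

The integrand is singular at $\phi_j=\pi$. The next bound controls phases near that point, with no dependence on dimension or conditioning.

**Proposition 4 (Nearly antipodal phases).** Let $\nu(v)=\int_0^\infty\#\{j:u_j(s)\le v\}\,ds$. For $0<\delta\le1/4000$,
$$\nu(\delta^2)\le3200\,\delta B^2.$$

**Proposition 5 (Signed quadratic approximation).** There is an absolute constant $C_0$ with the following property. For every integer $M\ge1$ and every finite family of Gaussians on $\mathbb R^k$, there are squared Euclidean pseudometrics $S^+,S^-$ such that $K_M=S^+-S^-$ satisfies, on every pair,
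$$0\le W^2-K_M\le\frac{C_0}{M}W^2,\qquad S^++S^-\le N_k(M)^{10}\,W^2.$$

### 5.2 The threshold

**Theorem 6 (Sufficiency).** Let $k\ge1$ and $0<\varepsilon\le1/2$. If $G'$ is $\lambda$-cut-close to $G$ with $\lambda\le N_k(1/\varepsilon)^{-C}$, then every Gaussian team in dimension $k$ satisfies
$$|\mathrm{SND}_{G'}-\mathrm{SND}_G|\le\varepsilon\,\mathrm{SND}_G.$$

**Theorem 7 (Necessity).** There is an absolute $\varepsilon_0>0$ such that, for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$\operatorname{err}_k\bigl(N_k(1/\varepsilon)^{-c}\bigr)>\varepsilon.$$

The two theorems match up to the constant in the exponent. In particular, cut accuracy and spectral accuracy obey the same law.

**Corollary 8 (Rates).** For all $k$ and $\lambda$,
$$\operatorname{err}_k(\lambda)\le C\min\Bigl\{\lambda^{c/k},\ \frac{\log(k+1)}{\log(1/\lambda)}\Bigr\}.$$
For fixed $k$ and small $\lambda$, we have $\operatorname{err}_k(\lambda)=\lambda^{\Theta(1/k)}$. For large $k$ and $e^{-\sqrt k}\le\lambda\le1/k$, we have
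$$\operatorname{err}_k(\lambda)=\Theta\Bigl(\frac{\log k}{\log(1/\lambda)}\Bigr).$$

**Corollary 9 (Deterministic sparsification).** Given $G$, $k$ and $0<\varepsilon\le1/2$, a deterministic polynomial-time algorithm finds a reweighted subgraph with $n\,N_k(1/\varepsilon)^{O(1)}$ edges that preserves Graph-SND within $1\pm\varepsilon$ for all Gaussian teams in dimension $k$. Moreover, every $d$-regular graph with $\lambda_2\le3\sqrt d$ approximates full SND with relative error at most $Cd^{-c/k}$.

### 5.3 Expanders and full SND

The graphs in Theorem 7 need not be close to complete. Dimension remains an obstacle even when they are.

**Theorem 10 (Complete-graph target).**

(a) If $q\ge2$ is even, $D\ge3$ is odd and $k\ge2qD$, then
$$\operatorname{err}_k^K\bigl(D^{-(q-1)}\bigr)\ge\frac1{64q^2}.$$

(b) For each $k\ge7$ there is $c_k>0$ such that $\operatorname{err}^K_k(\lambda)\ge c_k\lambda^{4/(k-2)}$ for all sufficiently small $\lambda$.

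Consequently, $\operatorname{err}_k^K(\lambda)=\lambda^{\Theta(1/k)}$ for fixed $k\ge7$ and small $\lambda$. If $k\to\infty$ and $\lambda=\lambda(k)$, then $\operatorname{err}_k^K(\lambda)\to0$ if and only if $\log(1/\lambda)/\log k\to\infty$.

**Remark 11 (The nuclear-norm hypothesis).** In fixed dimension and at degree $d=\Theta(\log n)$, Corollary 9 gives a worst-case ratio $1\pm O((\log n)^{-c/k})$ for near-Ramanujan graphs. Vanishing error therefore needs no hypothesis on $\rho_*$. An error *linear* in $\lambda$ does need some hypothesis once $k\ge7$, by Theorem 10(b).

## 6 Discussion

The value of a spectral certificate depends on the policy class.

| Policy class | Spectral accuracy for relative error $\varepsilon$ |
|---|---|
| Diagonal covariances, any dimension | $\varepsilon$ |
| Full covariances, fixed $k$, $\varepsilon\to0$ | $\varepsilon^{\Theta(k)}$ |
| Full covariances, fixed small $\varepsilon$, $k\to\infty$ | $k^{-\Theta(1/\varepsilon)}$ |

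**Why the binomial coefficient appears.** Resolving the distance to accuracy $\varepsilon$ requires trigonometric polynomials of degree about $1/\varepsilon$ in the relative phases. These are traces in representations of a compact matrix group. The relevant representations have dimension polynomial in $\binom{k+1/\varepsilon}{k}$, and that dimension governs both bounds.

**Closed-loop use.** Theorem 6 holds for all teams simultaneously. It therefore remains valid when the graph is public, never resampled, and used as a training signal.

**Limitations and future work.** The constants are not optimized, and we report no experiments. The lower bounds use weighted graphs and singular or nearly singular covariances, so bounded conditioning may allow better rates. They concern what spectral accuracy certifies, and do not bound the number of edges in the best possible graph. For the special target $G=K_n$, with $\varepsilon$ fixed and $k$ large, we locate the threshold only between $k^{-O(1/\varepsilon)}$ and $k^{-\Omega(1/\sqrt\varepsilon)}$.

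## 7 Conclusion

Spectral approximation of a graph controls Graph-SND for all Gaussian teams, at any team size. The accuracy required is an inverse power of $\binom{k+1/\varepsilon}{k}$, and this is optimal up to the constant in the exponent.

## Appendix A: Proofs

Our upper bounds are preserved by averaging over observations, and our examples use a single observation. We therefore assign one Gaussian to each agent, so that $d=W$.

Put $b_k=\log N_k$. We use four properties of $b_k(x)=\sum_{i\le k}\log(1+x/i)$.

- **(B1)** $b_k(ax)\le a\,b_k(x)$ for $a\ge1$, by concavity.
- **(B2)** $t\mapsto b_k(2^t)$ is convex.
- **(B3)** $b_k(1)=\log(k+1)$ and $b_k(x)\ge b_k(1)\log(1+x)$, since $\log(1+x/i)\ge i^{-1}\log(1+x)$.
- **(B4)** $b_r(x)\ge(r/k)\,b_k(x)$ for $r\le k$, since the summands decrease.

### Proof of Proposition 2 (Euclidean baseline)

For a standard Gaussian vector $g$, we have $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle g,v\rangle|$. Also $|a-b|=\int|\mathbf 1_{a>t}-\mathbf 1_{b>t}|\,dt$. Thus $D$ is a nonnegative combination of cuts, and the first claim follows by linearity. For the second, take $D=H$ and use (1). ∎

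### Proof of Proposition 3 (Phase formula)

Direct multiplication gives
$$(sI-i\Sigma)\,\frac{U_s+U_s'}2\,(sI-i\Sigma')=s^2I+\Sigma\Sigma'.$$
Let $\sigma_j,\sigma'_j$ be the eigenvalues of $\Sigma,\Sigma'$, and let $\beta_j$ be the singular values of $\Sigma^{1/2}\Sigma'^{1/2}$. The eigenvalues of $\Sigma\Sigma'$ are $\beta_j^2$. Hence
$$\prod_ju_j(s)=\Bigl|\det\frac{U_s+U'_s}2\Bigr|^2=\prod_j\frac{(1+\beta_j^2/s^2)^2}{(1+\sigma_j^2/s^2)(1+\sigma_j'^2/s^2)}.$$
Take logarithms and use $\int_0^\infty\log(1+a^2/s^2)\,ds=\pi a$ for $a\ge0$. The integral in the proposition becomes $\pi\sum_j(\sigma_j+\sigma'_j-2\beta_j)=\pi B^2$. ∎

### Proof of Proposition 4 (Nearly antipodal phases)

Put $L=1/(200\delta)\ge20$. Fix $s$ and omit it from $U_s,U'_s$. Let $P_0,P_1,P_\infty$ be the spectral projections of $\Sigma$ onto $[0,s/L)$, $[s/L,sL]$ and $(sL,\infty)$. Put $J=P_0-P_\infty$, so $|J|=I-P_1$. Define primed versions from $\Sigma'$.

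The function $(1+ix)/(1-ix)$ has imaginary part $2x/(1+x^2)$. This is nonnegative for $x\ge0$ and at least $1/L$ on $[1/L,L]$. The function is within $2/L$ of $1$ for $x<1/L$, and within $2/L$ of $-1$ for $x>L$.

Let $F$ be the span of the eigenvectors of $U^*U'$ with $u_j\le\delta^2$. A unit vector $v\in F$ satisfies $\|(U+U')v\|\le2\delta$. Taking the imaginary part of $v^*(U+U')v$ gives
$$\|P_1v\|^2+\|P_1'v\|^2\le2\delta L=1/100.$$
Therefore $|J|v$ and $|J'|v$ lie within $1/10$ of $v$, while
$$\|Jv-Uv\|\le\tfrac15,\qquad\|J'v+Uv\|\le\tfrac15+2\delta.$$
Set $X=P_0P'_\infty+P_\infty P'_0=\frac12(|J||J'|-JJ')$. All the vectors above have norm at most one, so
$$\operatorname{Re}v^*Xv\ge\tfrac12\bigl[(1-\tfrac15)+(1-\tfrac25-2\delta)\bigr]\ge\tfrac12.$$
Summing $\|Xv\|^2$ over an orthonormal basis of $F$ gives $\dim F\le4\|X\|_F^2$.

Let $e_a,e'_b$ be orthonormal eigenvectors of $\Sigma,\Sigma'$. Then
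$$\|X\|_F^2=\sum_{a,b}\langle e_a,e'_b\rangle^2\,\mathbf 1\bigl[L\min(\sigma_a,\sigma'_b)<s<\max(\sigma_a,\sigma'_b)/L\bigr].$$
If the indicated interval of $s$ is nonempty, the smaller of $\sqrt{\sigma_a},\sqrt{\sigma'_b}$ is at most $1/20$ of the larger. The interval then has length at most $\frac2L(\sqrt{\sigma_a}-\sqrt{\sigma'_b})^2$. Integrating over $s$ and using (1),
$$\nu(\delta^2)\le\frac8L\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\frac{16}LB^2=3200\,\delta B^2.\qquad∎$$

### Proof of Proposition 5 (Signed quadratic approximation)

*Step 1: A polynomial in place of the logarithm.* Define $R$ by
$$R(\sin^2x)=\frac{\sin^2(Mx)}{M^2\sin^2x}.$$
This is a polynomial of degree $M-1$. It satisfies $R(0)=1$ and $0\le R(v)\le\min\{1,1/(M^2v)\}$ on $(0,1]$. Thus
$$p(u)=\int_u^1\frac{1-R(v)}v\,dv$$
is a polynomial of degree less than $M$, with $p(1)=0$ and $0\le p(u)\le\log(1/u)$. Set
$$K_M=\|\mu-\mu'\|^2+\frac1\pi\int_0^\infty\sum_jp(u_j(s))\,ds.$$
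Proposition 3 and Tonelli's theorem give
$$\pi B^2=\int_0^1\nu(v)\frac{dv}v,\qquad \pi(W^2-K_M)=\int_0^1R(v)\nu(v)\frac{dv}v\ge0.$$
Split the last integral at $v_0=4000^{-2}$. By Proposition 4, the part below $v_0$ is at most
$$3200B^2\int_0^\infty\min\{1,1/(M^2v)\}\,v^{-1/2}\,dv=\frac{12800B^2}M.$$
The part above $v_0$ is at most $\pi B^2/(M^2v_0)$. This proves the first inequality.

*Step 2: Expansion in representations.* Since $p(1)=0$, we can write
$$p(\cos^2(\phi/2))=\sum_{m=1}^Ma_m(1-\cos m\phi),\qquad|a_m|\le\frac1\pi\int_0^{2\pi}\log\frac1{\cos^2(\phi/2)}\,d\phi<3.$$
Let $\tau_{j,m}=\wedge^j\otimes\operatorname{Sym}^{m-j}$. It is a unitary representation of $U(k)$ contained in the $m$-th tensor power. For $m\le M$ its dimension is
$$\binom kj\binom{k+m-j-1}{m-j}\le N_k(M)^2.$$
Comparing coefficients in the logarithmic derivative of $\det(I-tX)$ gives Newton's identity
$$\operatorname{tr}X^m=\sum_{j=1}^{\min(k,m)}(-1)^{j-1}j\operatorname{tr}\tau_{j,m}(X).$$
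Apply it to $X=I$ and to $X=U_s^*U'_s$. Subtracting and taking real parts,
$$\sum_{a=1}^k(1-\cos m\phi_a(s))=\frac12\sum_{j=1}^{\min(k,m)}(-1)^{j-1}j\,\|\tau_{j,m}(U_s)-\tau_{j,m}(U'_s)\|_F^2.\tag{2}$$

*Step 3: Size.* Telescoping in the tensor power gives
$$\|\tau_{j,m}(U_s)-\tau_{j,m}(U'_s)\|_{\rm op}\le m\|U_s-U'_s\|_F.$$
Also $\|U_s-U'_s\|_F^2=4\sum_a(1-u_a)\le4\sum_a\log(1/u_a)$. By Proposition 3,
$$\frac1\pi\int_0^\infty\|\tau_{j,m}(U_s)-\tau_{j,m}(U'_s)\|_F^2\,ds\le4m^2N_k(M)^2B^2.$$
Each of these integrals is a squared Hilbert space distance between the two covariances. By (2), $K_M$ is a signed combination of them and of $\|\mu-\mu'\|^2$. Collect the positive terms in $S^+$ and the negative terms in $S^-$. Then
$$S^++S^-\le6M^5N_k(M)^2W^2\le N_k(M)^{10}W^2,$$
because $N_k(M)\ge\max\{M,2\}$. ∎

### Proof of Theorem 6 (Sufficiency)

Proposition 5 approximates $W^2$, whereas Graph-SND averages $W$. We join a Euclidean metric to an approximation of $W$ by an analytic family, and continue Proposition 2 along that family.

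*Step 1: Levels.* Put $\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $M_0=\lceil10C_0\rceil$. For $0\le l\le\ell$, let $K^{(l)}=K_{2^lM_0}$. Define $\delta_0=K^{(0)}$ and $\delta_l=K^{(l)}-K^{(l-1)}$ for $l\ge1$. Then
$$0\le W^2-K^{(l)}\le\frac{2^{-l}}{10}W^2,\qquad|\delta_l|\le\frac{2^{1-l}}{10}W^2\quad(l\ge1).\tag{3}$$
Each $\delta_l$ is a difference $S_l^+-S_l^-$ of squared Euclidean pseudometrics with $S_l^++S_l^-\le2N_k(2^lM_0)^{10}W^2$.

By (B1), (B2) and (B3), in that order,
$$b_k(2^lM_0)\le M_0b_k(2^l)\le M_0\Bigl(b_k(1)+\frac l\ell b_k(2^\ell)\Bigr)\le2M_0(l+1)\frac{b_k(2^\ell)}\ell.$$
By (B3), $b_k(2^\ell)/\ell$ is bounded below by a positive absolute constant. By (B1), $b_k(2^\ell)\le2b_k(1/\varepsilon)$. We can therefore choose $\Theta\ge1$ such that
$$S_l^++S_l^-\le\Theta^{l+1}W^2\quad(0\le l\le\ell),\qquad\ell\log(9\Theta)\le C\,b_k(1/\varepsilon).\tag{4}$$

*Step 2: The family.* Define
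$$Q_0=H^2+\sum_{l=0}^\ell\frac{S_l^++S_l^-}{(2\Theta)^{l+1}},\qquad Q_z=(1-z)Q_0+\sum_{l=0}^\ell z^{l+1}\delta_l.$$
Then $W^2\le Q_0\le3W^2$ and $Q_1=K^{(\ell)}$. Write
$$Q_z=Q_0-z(Q_0-W^2)+T_z,\qquad T_z=z(\delta_0-W^2)+\sum_{l=1}^{\ell}z^{l+1}\delta_l.$$
For complex $|z|\le9/8$, summing the geometric series in (3) gives $|T_z|\le W^2/2$. Hence
$$\operatorname{Re}Q_z\ge W^2-\tfrac18(Q_0-W^2)-\tfrac12W^2\ge\tfrac14W^2,\qquad|Q_z|\le9W^2.$$
The principal square root $\sqrt{Q_z}$ is thus analytic on this disc, with modulus at most $3W$. On pairs with $W=0$ it vanishes identically.

Put $\eta=1/(4\Theta)$. For real $|z|\le\eta$, the coefficient of $S_l^\pm$ in $Q_z$ is
$$(1-z)(2\Theta)^{-(l+1)}\pm z^{l+1}>0,$$
and the coefficient of $H^2$ is also positive. For these $z$, the kernel $\sqrt{Q_z}$ is a Euclidean pseudometric.

*Step 3: Analytic continuation.* Let $\Delta(z)=\langle\sqrt{Q_z}\rangle_{G'}-\langle\sqrt{Q_z}\rangle_G$. Proposition 2 gives $\mathrm{SND}_{G'}\le3\,\mathrm{SND}_G$, and therefore
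$$|\Delta(z)|\le12\,\mathrm{SND}_G\quad(|z|\le9/8).$$
The same proposition, applied to $\sqrt{Q_z}$, gives
$$|\Delta(z)|\le3\lambda\,\mathrm{SND}_G\quad(-\eta\le z\le\eta).$$

Substitute $z=\frac\eta2(t+1/t)$. The circle $|t|=1$ maps onto $[-\eta,\eta]$. The point $z=1$ has a real preimage $t_1\in(1,2/\eta]$. The annulus $1\le|t|\le\frac98t_1$ maps into $|z|\le9/8$. Hadamard's three-circles theorem yields
$$|\Delta(1)|\le12\lambda^\alpha\,\mathrm{SND}_G,\qquad\alpha=\frac{\log(9/8)}{\log(9t_1/8)}\ge\frac{\log(9/8)}{\log(9\Theta)}.$$

By (3), $|\sqrt{Q_1}-W|\le\varepsilon W/10$. Consequently,
$$|\mathrm{SND}_{G'}-\mathrm{SND}_G|\le\bigl(12\lambda^\alpha+\tfrac25\varepsilon\bigr)\mathrm{SND}_G.$$
The bracket is at most $\varepsilon$ once $\log(1/\lambda)\ge\alpha^{-1}\log(24/\varepsilon)$. Since $\log(24/\varepsilon)\le C\ell$, (4) shows that $\log(1/\lambda)\ge C\,b_k(1/\varepsilon)$ suffices. ∎

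### Cyclic teams

We build the lower bounds on compact spaces and then discretize. For a measure $\Pi$ on pairs, write $\mathcal E_\Pi(f)=\int(f(x)-f(y))^2\,d\Pi$.

**Lemma 12 (Discretization).** Let $\rho$ be a nonatomic probability measure on a compact metric space $\Omega$, and let $x\mapsto\Sigma_x$ be continuous. Let $\Pi,\Pi'$ be symmetric probability measures on $\Omega^2$ with marginals $\rho$ and no mass on the diagonal. Suppose $|\mathcal E_{\Pi'}-\mathcal E_\Pi|\le\lambda\mathcal E_\Pi$ on $L^2(\rho)$.

Then there are teams and graphs on $n\to\infty$ agents such that $G'$ is $(\lambda+o(1))$-close to $G$, and
$$\mathrm{SND}_G\to\int B\,d\Pi,\qquad\mathrm{SND}_{G'}\to\int B\,d\Pi'.$$
If $\Pi=\rho\otimes\rho$, then $G=K_n$.

*Proof.* Partition $\Omega$ into $n$ cells $\Omega_i$ of measure $1/n$, all but $o(n)$ of which have diameter $o(1)$. To do this, cut a fine finite partition into pieces of measure $1/n$ and pool the remainders.

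Give agent $i$ the policy $\mathcal N(0,\Sigma_{x_i})$ for some $x_i\in\Omega_i$. Give $\{i,j\}$ weights proportional to $\Pi(\Omega_i\times\Omega_j)$ and $\Pi'(\Omega_i\times\Omega_j)$ in the two graphs. The discarded mass within cells is $o(1)$, so applying the hypothesis to step functions gives closeness. Uniform continuity of $B$ gives the limits. ∎

Fix an even $q\ge2$ and $D=2r+1\ge3$. Let $\Omega$ consist of two copies of $SO(D)^q$, each carrying half of $\rho$ as Haar measure. For $X\in O(qD)$, define the projection
$$\Sigma(X)=\frac12\begin{pmatrix}I&X^\top\\X&I\end{pmatrix}\in\mathbb R^{2qD\times2qD}.$$
Assign covariances as follows.

- A point $x$ in the first copy receives $\Sigma(X)$, where $X=\operatorname{diag}(x_1^\top,\dots,x_q^\top)$.
- A point $y$ in the second copy receives $\Sigma(Y)$, where $Y$ has $y_t$ in block $(t,t+1)$, cyclically, and zeros elsewhere.

All distances are at most $\sqrt{2qD}$. To reach a larger action dimension, pad with zeros.

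For a pair from different copies, put $Z=x_1y_1\cdots x_qy_q$. We have $\|\Sigma(X)\Sigma(Y)\|_*=\|(I+X^\top Y)/2\|_*$. The orthogonal matrix $X^\top Y$ has characteristic polynomial $\det(t^qI-Z)$. Summing over the eigenvalues $e^{i\theta}$ of $Z$ therefore gives
$$B^2=2qD-2\sum_\theta h(\theta),\qquad h(\theta)=\sum_{l=0}^{q-1}\Bigl|\cos\frac{\theta+2\pi l}{2q}\Bigr|.\tag{5}$$
Since $q$ is even, shifting $l$ by $q/2$ replaces the cosines by sines. Summing the sines,
$$h(\theta)=\frac{\cos((\theta-\pi)/2q)}{\sin(\pi/2q)}\qquad(0\le\theta\le2\pi).\tag{6}$$

Let $\xi$ be a conjugation-invariant probability measure on $SO(D)$. Define a law $\Pi_\xi$ on cross pairs by drawing $Z\sim\xi$, drawing all coordinates except $y_q$ independently from Haar measure, and solving for $y_q$. Both marginals are Haar. When $\xi$ is Haar measure, $\Pi_\xi$ is the product law, which we denote by $\Pi_0$.

For an irreducible representation $\kappa$ with character $\chi_\kappa$, put $\hat\xi(\kappa)=\int\chi_\kappa\,d\xi$. All irreducible representations of $SO(2r+1)$ are real.

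**Lemma 13 (Interleaved products).** For real $f,g\in L^2(SO(D)^q)$,
$$\Bigl|\int f(x)g(y)\,d(\Pi_\xi-\Pi_{\xi'})\Bigr|\le\sup_{\kappa\ \mathrm{nontrivial}}\frac{|\hat\xi(\kappa)-\hat\xi'(\kappa)|}{(\dim\kappa)^q}\sqrt{\operatorname{Var}f\operatorname{Var}g}.$$

*Proof.* By density, take $f,g$ to be finite combinations of matrix coefficients. Then so is $z\mapsto\mathbb E_{\Pi_0}[fg\mid Z=z]$. Averaging this function over conjugation and expanding in characters gives
$$\int fg\,d\Pi_\xi=\sum_\kappa\hat\xi(\kappa)\,\mathbb E_{\Pi_0}[fg\,\chi_\kappa(Z)].$$
Expanding the trace, with $a_{q+1}=a_1$,
$$\mathbb E_{\Pi_0}[fg\,\chi_\kappa(Z)]=\sum_{a,b}\mathbb E\Bigl[f\prod_t\kappa(x_t)_{a_tb_t}\Bigr]\,\mathbb E\Bigl[g\prod_t\kappa(y_t)_{b_ta_{t+1}}\Bigr].$$
By Schur orthogonality, the functions $(\dim\kappa)^{q/2}\prod_t\kappa(x_t)_{a_tb_t}$ are orthonormal as $\kappa,a,b$ vary. For nontrivial $\kappa$ they have mean zero. The trivial term cancels between $\xi$ and $\xi'$. Cauchy–Schwarz and Bessel's inequality finish the proof. ∎

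**Lemma 14 (Dimensions).** Let $\kappa$ have highest weight $\kappa_1\ge\dots\ge\kappa_r\ge0$, with $\kappa_1\ge1$. Every weight $\omega\in\mathbb Z^r$ of $\kappa$ satisfies $\|\omega\|_\infty\le\kappa_1$, and
$$\dim\kappa\ge\max\{D,N_r(\kappa_1)\}.$$

*Proof.* The weights are exactly the points in the convex hull of the Weyl orbit that differ from the highest weight by an element of the root lattice [16, Chapter 10]. Here the Weyl group consists of signed permutations, and the root lattice is $\mathbb Z^r$. This gives the first claim.

Averaging over signs shows that the hull contains all $\pm\kappa_1e_i$. So every integer vector of $\ell_1$ norm at most $\kappa_1$ is a weight. There are at least $2r+1$ such vectors, and $N_r(\kappa_1)$ of them are nonnegative. ∎

### Proof of Theorem 7 (Necessity)

Suppose first that $k<12$. On a three-vertex path, the weights $(\frac12+\varepsilon,\frac12-\varepsilon)$ are $2\varepsilon$-close to $(\frac12,\frac12)$. A team in which only the first agent differs has relative error $2\varepsilon$. Since $N_k(1/\varepsilon)\le(1+1/\varepsilon)^{11}$, the theorem follows for these $k$.

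Now let $k\ge12$. Take $q=2$ and $r=\lfloor(k-4)/8\rfloor\ge k/20$, so that $2qD\le k$.

*Step 1: Two laws with matching low frequencies.* For an integer $M$, let
$$F_M(\theta)=\sum_{|m|\le M}\Bigl(1-\frac{|m|}{M+1}\Bigr)e^{im\theta}\ge0$$
be the Fejér kernel, and put
$$d\gamma_\pm=\bigl(1\pm\cos((2M+1)\theta)\bigr)F_M(\theta)\frac{d\theta}{2\pi}.$$
These are probability measures whose Fourier coefficients agree at all frequencies $|m|\le M$. Let $\xi_\pm$ be the law of a Haar-random conjugate of the rotation whose angles $\theta_1,\dots,\theta_r$ are independent with law $\gamma_\pm$.

*Step 2: The graphs are close.* If $\kappa_1\le M$, then $\hat\xi_+(\kappa)=\hat\xi_-(\kappa)$, by independence and the first claim of Lemma 14. Otherwise,
$$\frac{|\hat\xi_+(\kappa)-\hat\xi_-(\kappa)|}{(\dim\kappa)^2}\le\frac2{\dim\kappa}\le\beta:=\frac2{N_r(M+1)}.$$
Let $\Pi$ and $\Pi'$ be the symmetrizations of $\frac12(\Pi_0+\Pi_{\xi_-})$ and $\frac12(\Pi_0+\Pi_{\xi_+})$. Take a function on $\Omega$ with restrictions $f,g$ to the two copies. The product component gives $\mathcal E_\Pi\ge\frac12(\operatorname{Var}f+\operatorname{Var}g)$. By Lemma 13,
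$$|\mathcal E_{\Pi'}-\mathcal E_\Pi|\le\beta\sqrt{\operatorname{Var}f\operatorname{Var}g}\le\beta\,\mathcal E_\Pi.$$

*Step 3: The diversities differ.* For $q=2$, (6) reads $h(\theta)=\cos(\theta/4)+\sin(\theta/4)$ on $[0,2\pi]$. By (5), every cross pair has $D\le B^2\le2D$.

Fix all angles but one. The distance is then a function $\psi(\theta)=\sqrt{a-4h(\theta)}$, for a constant $a$ depending on the other angles. This function is even and $2\pi$-periodic. On $[0,2\pi]$ it satisfies
$$\psi'(2\pi^-)=-\psi'(0^+)=\frac1{2\psi(0)},\qquad|\psi'''|\le\frac C{\sqrt D}.$$
Three integrations by parts give
$$\hat\psi(m)=\frac1{2\pi}\int_0^{2\pi}\psi(\theta)\cos m\theta\,d\theta=\frac1{2\pi\psi(0)m^2}+O\Bigl(\frac1{\sqrt D\,m^3}\Bigr).$$
So $\hat\psi(m)\ge c/(\sqrt D\,m^2)$ for all $m$ above an absolute constant. For $M$ above that constant,
$$\int\psi\,d(\gamma_+-\gamma_-)=2\sum_{|m|\le M}\Bigl(1-\frac{|m|}{M+1}\Bigr)\hat\psi(2M+1+m)\ge\frac c{M\sqrt D}.$$
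Change the laws of the $r\ge D/3$ angles one at a time. This gives $\int B\,d(\Pi'-\Pi)\ge c\sqrt D/M$. Since $\int B\,d\Pi\le\sqrt{2D}$, the relative difference is at least $2c_1/M$ for an absolute $c_1\in(0,1]$.

*Step 4: Parameters.* Take $M=\lfloor c_1/\varepsilon\rfloor$, which is large when $\varepsilon_0$ is small. Lemma 12 gives finite graphs with relative error greater than $\varepsilon$. Their closeness is at most $2\beta\le N_r(M+1)^{-1/2}$. Finally, (B4) and (B1) give $b_r(M+1)\ge\frac{c_1}{20}b_k(1/\varepsilon)$. ∎

### Proof of Corollaries 8 and 9 (Rates and sparsification)

For $x\ge1$ we have $b_k(x)\le\min\{k\log(1+x),\,x\log(k+1)\}$. Theorem 6 therefore gives the upper bound in Corollary 8 whenever that bound is small. Otherwise, use $\operatorname{err}_k\le2$, which follows from Proposition 2.

For the lower bounds, note that $b_k(x)\ge\frac k2\log x$ when $x\ge k^2$. Also, for large $k$ and $1\le x\le\sqrt k$,
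$$b_k(x)\ge\sum_{x\le i\le k}\frac x{2i}\ge c\,x\log k.$$
Apply Theorem 7 with $1/\varepsilon=\lambda^{-C/k}$ in the first regime and $1/\varepsilon=C\log(1/\lambda)/\log k$ in the second.

Corollary 9 follows by applying Theorem 6 and Corollary 8 to the two examples in Section 4.2. ∎

### Proof of Theorem 10 (Complete-graph target)

*(a)* Use the cyclic team with $\Pi=\rho\otimes\rho$. Cross pairs carry half of its mass. Obtain $\Pi'$ by replacing their law $\Pi_0$ with $\Pi_\xi$, where $\xi$ is the point mass at $I$.

Here $\hat\xi(\kappa)=\dim\kappa$, so the supremum in Lemma 13 is at most $D^{-(q-1)}$ by Lemma 14. Since $\mathcal E_\Pi\ge\operatorname{Var}f+\operatorname{Var}g$, we obtain
$$|\mathcal E_{\Pi'}-\mathcal E_\Pi|\le\tfrac12D^{-(q-1)}\mathcal E_\Pi.$$

By (6), for $0\le\theta\le2\pi$,
$$h(\theta)-h(0)=\frac{2\sin\frac\theta{4q}\sin\frac{2\pi-\theta}{4q}}{\sin\frac\pi{2q}}\ge\frac{\theta(2\pi-\theta)}{\pi^3q}\ge\frac{2(1-\cos\theta)}{\pi^3q}.$$
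Writing $B(Z)$ for the distance in (5), it follows that
$$B(I)-B(Z)\ge\frac{4(D-\operatorname{tr}Z)}{\pi^3q}\cdot\frac1{2\sqrt{2qD}}.$$
Under Haar measure, $\mathbb E\operatorname{tr}Z=0$. Since $\int B\,d\Pi\le\sqrt{2qD}$, the relative difference is at least $1/(2\pi^3q^2)>1/(64q^2)$. Apply Lemma 12.

*(b)* Let $\rho$ be uniform on $S^{k-1}$ and let $\Sigma_x=xx^\top$. With $t=\langle x,y\rangle$, we have $B=\sqrt{2-2|t|}$. Let $\Pi=\rho\otimes\rho$. Give $\Pi'$ the density
$$1+\tfrac12(\cos Lt-a_L),\qquad a_L=\int\cos Lt\,d\Pi,$$
with respect to $\Pi$. This density is nonnegative, and its marginals are uniform.

On spherical harmonics of degree $l$, the kernel $e^{iLt}$ has eigenvalue
$$i^l\,\Gamma(k/2)\,(2/L)^{k/2-1}J_{l+k/2-1}(L)$$
[17, Chapter IV]. These Bessel functions are bounded by $1$. Hence $|a_L|$ and the closeness of $\Pi'$ to $\Pi$ are both $O_k(L^{-(k-2)/2})$. For $k\ge7$ this is $o(L^{-2})$.

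The integral $\int B\cos Lt\,d\Pi$ is a positive constant, depending on $k$, times $\int_0^1g(t)\cos Lt\,dt$, where
$$g(t)=(1-t)^{(k-2)/2}(1+t)^{(k-3)/2}.$$
We have $g(1)=g'(1)=0$, $g'(0)=-1/2$ and $g''\in L^1$. Two integrations by parts and the Riemann–Lebesgue lemma show that this last integral equals $(\frac12+o(1))L^{-2}$. The relative difference is thus at least $c_kL^{-2}$ for large $L$. Take $L$ to be a sufficiently large multiple of $\lambda^{-2/(k-2)}$, and apply Lemma 12.

*Consequences.* The upper bounds follow from Corollary 8, and the lower bound in fixed dimension is (b). Suppose $\log(1/\lambda)\le A\log k$ along a sequence $k\to\infty$. Fix an even $q>2A+1$, and let $D$ be the largest odd integer at most $k/(2q)$. Eventually $D^{-(q-1)}\le\lambda$, so (a) keeps the error at least $1/(64q^2)$. ∎
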